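# A Near-Linear Index for All Conjunctive Queries on Virtual Knowledge Graphs with Polynomial Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual knowledge graph is the probabilistic graph predicted by an embedding of $n$ entities in $\mathbb R^d$. Earlier indices for it answer queries about one edge. We give an index for any fixed union of conjunctive queries, cyclic or not. It has size and construction time $\tilde O(nd)$ and update time $\tilde O(d)$. In expected time $\tilde O(d/\varepsilon^2)$ it returns, within a factor $1\pm\varepsilon$, the probability of an answer or the expected COUNT or SUM over all answers.

We treat edges as independent and make three assumptions: relations act by translations or other bi-Lipschitz bijections, probabilities decay at most polynomially with distance, and queries range over predicted edges only. Dropping any one of the three makes the problem as hard as $k$-Clique. The notation $\tilde O$ hides polylogarithmic factors and a polynomial in the degeneracy of the known edges, with exponents that depend on the query.

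## I. Introduction

A knowledge graph stores some of the facts about its entities, and an embedding supplies a probability for each of the others. Li, Ge and Chen [1] proposed to query these predictions as a database, which they call a *virtual knowledge graph*, without materializing them. Their index handles one edge at a time:

> **Q1.** Which $k$ proteins is a given drug most likely to bind, and how many is it expected to bind?

A database should also support joins:

> **Q2.** For a given disease, which drugs are most likely to bind two interacting proteins that are both linked to the disease? How many such drugs should we expect?

Q2 is cyclic and has existential variables, so standard tools are expensive on it. Each relation has $n^2$ predicted edges. Exact probabilities are #P-hard for many queries over general probabilistic databases [3]. The Karp–Luby approximation scheme [4] works on a formula with up to $n^s$ terms for $s$ variables. For arbitrary edge probabilities, approximation with an exponent independent of the query would make $k$-Clique fixed-parameter tractable.

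We show that these costs disappear in the model of [1], where relations are translations [2] and probability is inversely proportional to distance. In that model, and a broad class around it, *every* fixed union of conjunctive queries has a near-linear index with query time polylogarithmic in $n$.

The basic idea is that cycles carry little information in a metric space. For any match of a query, take a minimum spanning tree of its edges and undo the relation maps along that tree. Up to a constant factor, the length of every remaining edge is then determined by distances within the tree and by a function of one endpoint. All matches can therefore be covered by a few highly symmetric blocks, in which edge probabilities are known up to polylogarithmic factors. The symmetry gives a coarse estimate of the query probability. A local sampler, which reveals only a polylogarithmic part of the random graph, refines the estimate to $1\pm\varepsilon$.

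The closest prior work obtains linear-time exact inference by changing the model, so that edges are functions of a few latent unary facts [5], [6]. Polylogarithmic query time in high dimension was known for kernel sums, which correspond to one-edge aggregates [10], [11]. To our knowledge, no earlier index covers all conjunctive queries in the distance-based model. Our contributions are:

- A transform that removes cycles from a query (Section III).
- A dynamic index of uniform blocks (Section IV). Updates were left open in [1].
- Algorithms for probabilities, aggregates and top-$k$ queries (Section V).
- Reductions showing that each of our three assumptions is needed (Section VI).

The results are asymptotic. The hidden exponents are large, and we report no experiments.

## II. Problem Formulation

**Definition 1.** A *virtual knowledge graph* has a set $V$ of at most $n$ entities, a vector $\mathbf h\in\mathbb R^d$ and an attribute $\mathrm{val}(h)\in[1,\Delta]$ for each entity $h$, and a set $E$ of known edges. Here $n,\Delta\ge2$. Each relation $r$ has:

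- a bijection $\varphi_r$ of $\mathbb R^d$ that distorts distances by at most a constant factor and can be applied and inverted in $O(d)$ time;
- a non-increasing *link function* $f_r:[1,\infty)\to(0,1]$ that is *doubling*, meaning $f_r(2z)=\Omega(f_r(z))$;
- entity weights $\beta_r(h),\beta'_r(h)\in[1/\Delta,\Delta]$.

Let $\mathrm{dist}(h,r,t)=\max\{1,\|\varphi_r(\mathbf h)-\mathbf t\|_2\}$, and assume it never exceeds $\Delta$. A random *world* $\omega$ contains no known edge. It contains every other triple independently with probability

$$p(h,r,t)=\min\{1,\ \beta_r(h)\,\beta'_r(t)\,f_r(\mathrm{dist}(h,r,t))\}.$$

For a set $S$ of such triples, $p(S)$ is the product of their probabilities.

**Remarks.** The probabilities of [1] are the case $\varphi_r(\mathbf h)=\mathbf h+\mathbf r$, $f_r(z)=1/z$ and $\beta'_r=1$, with $\beta_r(h)$ the distance to the nearest entity. We take the weights as input. Rotations also qualify as relation maps. Skipping known edges is the default semantics of [1], while independence is the usual semantics of probabilistic databases, which we add.

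Each known edge is *owned* by one of its endpoints, and each entity owns at most $D$ edges. One can take $D$ to be the degeneracy of $E$, so hubs are allowed. To use predicted probabilities for all triples, set $E=\emptyset$ and $D=0$.

A *query* $Q$ is a union of conjunctive queries built from atoms $r(u,v)$, inequalities $u\ne v$, and deterministic unary selections. For a tuple $c$ of values for its free variables, let $\pi(c)=\Pr[Q(c)\text{ holds in }\omega]$.

For aggregates and top-$k$ queries we write $c=(c_0,o)$. The *input* $c_0$ is supplied at query time, and $o$ ranges over *outputs*. The expected aggregates are

$$\mathrm{COUNT}=\sum_o\pi(c_0,o),\qquad \mathrm{SUM}=\sum_o\mathrm{val}(o)\,\pi(c_0,o),$$

where $\mathrm{val}(o)$ is the attribute of the first entity of $o$. AVG is their ratio.

An *update* inserts or deletes a known edge, inserts or deletes an entity that has no known edges, or changes the vector, weights or attributes of an entity. Updates respect the bounds $n,D,\Delta$ and are independent of the index's random choices.

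Constants in $O(\cdot)$ depend on $Q$ and on the constants of Definition 1. The notation $\tilde O(\cdot)$ hides a factor $\big((D+1)\log\frac{n\Delta}{\varepsilon\delta}\big)^{O(1)}$. Arithmetic, evaluating a link function or selection, and drawing from standard distributions have unit cost.

**Theorem 1.** *For every fixed query $Q$ there is an index with size and construction time $\tilde O(nd)$ and update time $\tilde O(d)$. At any given time it is valid with probability at least $1-1/n$. Given $\varepsilon,\delta\in(0,1/2]$, a valid index performs each of the following tasks with error probability at most $\delta$.*

1. *It estimates $\pi(c)$ within $1\pm\varepsilon$ in expected time $\tilde O(d/\varepsilon^2)$.*
2. *It estimates COUNT, SUM and AVG for any input within $1\pm\varepsilon$ in the same time.*
3. *In time $\tilde O(k)$ it reports $k$ outputs such that no omitted output is more than $\Gamma=\tilde O(1)$ times as probable as a reported one. The factor improves to $1+\varepsilon$ in expected time $\tilde O(n_kd/\varepsilon^2)$. Here $n_k$ counts the outputs whose probability is at least $\Gamma^{-2}$ times the $k$th largest.*

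If fewer than $k$ outputs have positive probability, exactly those are reported.

We first normalize $Q$. In each disjunct, identify variables in every way that its inequalities allow, and delete repeated atoms. This gives $O(1)$ *patterns*, each with at most $s$ variables and at most $w$ atoms, where $w\ge1$.

A *match* of a pattern is an injective assignment $x$ of entities to its variables that passes the selections and sends no atom to a known edge. We write $x(a)$ for the edge assigned to atom $a$, and $x(A)$ for the edges assigned to a set $A$ of atoms. Then $Q(c)$ holds exactly when some match with free values $c$ has all its edges in $\omega$.

## III. Transform of Embedding Vectors

### A. Straightening a Pattern

View the atoms of a pattern as a multigraph on its variables. Let $F$ be a spanning forest, with one rooted tree per component. Define a map $\psi_v$ for each variable $v$ as follows. It is the identity at each root, and $\psi_u=\psi_v\circ\varphi_r$ for every atom $r(u,v)$ in $F$. Each $\psi_v$ distorts distances by $O(1)$.

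For an assignment $x$, put $y_v=\psi_v(\mathbf x_v)$. For any atom $a=r(u,v)$, in $F$ or not, define

$$\mathrm{dist}_a=\mathrm{dist}(x(a)),\qquad \mathrm{gap}_a=\|y_u-y_v\|,\qquad \mathrm{def}_a=\|\psi_v(\varphi_r(\mathbf x_u))-y_u\|.$$

The *defect* $\mathrm{def}_a$ depends only on the entity $x_u$.

**Lemma 1.** *For all $F$, $x$ and $a$, we have $\mathrm{dist}_a=O(1+\mathrm{gap}_a+\mathrm{def}_a)$ and $\mathrm{gap}_a+\mathrm{def}_a=O(\Delta)$. If $F$ is a minimum spanning forest for the lengths $\mathrm{dist}_a$, then $\mathrm{gap}_a+\mathrm{def}_a=O(\mathrm{dist}_a)$.*

*Proof.* The points $y_u$, $y_v$ and $\psi_v(\varphi_r(\mathbf x_u))$ form a triangle with sides $\mathrm{gap}_a$, $\mathrm{def}_a$ and $\rho_a=\Theta(\|\varphi_r(\mathbf x_u)-\mathbf x_v\|)$. This gives the first claim.

For $a\in F$ the defect is zero, so $\mathrm{gap}_a=\rho_a=O(\mathrm{dist}_a)$. For general $a$, the gap is at most the sum of the gaps on the $F$-path from $u$ to $v$, and $\mathrm{def}_a\le\mathrm{gap}_a+\rho_a$. Both are therefore $O(\Delta)$. In a minimum spanning forest no atom on the path is longer than $a$, so both are $O(\mathrm{dist}_a)$. ∎

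### B. Projection and Grids

Over all patterns, forests, variables and entities there are $O(n)$ points $\psi_v(\mathbf h)$. By the Johnson–Lindenstrauss lemma [15], a scaled Gaussian matrix $\Pi$ with $\alpha=O(\log n)$ rows satisfies

$$\|y-y'\|\le\|\Pi(y-y')\|\le2\|y-y'\|$$

for all pairs of these points, with probability at least $1-1/(2n)$. Assume that it does.

Let $L=\lceil\log_2\Delta\rceil$, and draw a shift $\xi$ uniformly from $[0,2^L)^\alpha$. For $0\le\ell<L$, the *level-$\ell$ cell* of $y$ is $\lfloor(\Pi y+\xi)/2^\ell\rfloor$. Level $L$ has a single cell. The cells are nested. For $a=r(u,v)$, let $\lambda_a$ be the lowest level at which $y_u$ and $y_v$ share a cell.

**Lemma 2.** *If $y_u$ and $y_v$ share a level-$\ell$ cell, then $\mathrm{gap}_a=O(\sqrt\alpha\,2^\ell)$. For fixed $F$ and $x$, with probability at least $1/2$ over $\xi$, every atom has $2^{\lambda_a}=O(1+\sqrt\alpha\,\mathrm{gap}_a)$.*

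*Proof.* For $\ell<L$ a cell has diameter $\sqrt\alpha\,2^\ell$. For $\ell=L$ use Lemma 1.

The two points are separated at level $\ell$ with probability at most $\|\Pi(y_u-y_v)\|_1/2^\ell\le2\sqrt\alpha\,\mathrm{gap}_a/2^\ell$. Take the least $\ell\ge0$ with $2^\ell\ge4w\sqrt\alpha\,\mathrm{gap}_a$, and apply a union bound over the atoms. ∎

## IV. An Index of Uniform Blocks

### A. Uniform Partitions

A *shape* is a rooted tree with at most $2s$ nodes whose leaves are the variables. Its inner nodes carry levels in $\{0,\dots,L\}$ that increase toward the root, which has level $L$. There are $\tilde O(1)$ shapes.

An assignment *fits* a shape if, for each inner node of level $\ell$, the points $y_v$ of the leaves below it share a level-$\ell$ cell. Let $\ell_a$ be the level of the lowest common ancestor of the endpoints of $a$, with $\ell_a=0$ for a loop. Every assignment fits a shape with $\ell_a=\lambda_a$ for all $a$, namely the compressed quadtree of its points.

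A set $P$ of assignments is *uniform* if, for every set $Y$ of variables, all nonempty fibers of the projection of $P$ onto $Y$ have equal size. Let $N_P(Y)$ be the size of that projection. Fixing the values of some variables preserves uniformity.

**Lemma 3.** *Fix $F$, $\xi$, a shape, and a domain $V_v\subseteq V$ for each variable. The fitting assignments from these domains can be maintained as a disjoint union of $\tilde O(1)$ uniform sets. This takes $\tilde O(n)$ space and $\tilde O(d)$ time per insertion into or deletion from a domain.*

*For each of these sets, in $\tilde O(1)$ time, we can compute any $N_P(Y)$, test whether a partial assignment extends to a member, and draw a uniform extension. We can also list any projection of the extensions with delay $\tilde O(1)$.*

*Proof.* A *state* of leaf $v$ is an entity of $V_v$. A state of an inner node is a cell of its level. Each state of a non-root node lies inside one state of its parent.

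Choose an exponent $j_C\in\{0,\dots,\lfloor\log_2n\rfloor\}$ for each non-root node $C$. Define *live* states bottom-up, starting with all leaf states. For each state $z$ of the parent of $C$, keep an array of the live states of $C$ inside $z$. Cut this array into consecutive segments whose lengths are the distinct powers of two in the binary expansion of its length. The segment of length $2^{j_C}$, if there is one, is *selected*. The state $z$ is live if it has a selected segment for every child.

The arrays of $C$ depend only on exponents strictly below $C$. We share them among all exponent vectors that agree there.

Let $P_j$ consist of the fitting assignments whose state at every non-root node lies in a selected segment. For a given assignment, working upward determines each $j_C$ uniquely. Hence the sets $P_j$ form a partition.

The members of a nonempty $P_j$ correspond bijectively to top-down choices of one of the $2^{j_C}$ selected entries at each node $C$. The values on $Y$ determine, and are determined by, the choices on the paths from $Y$ to the root. So $P_j$ is uniform, and $N_{P_j}(Y)$ is the product of $2^{j_C}$ over those nodes. The remaining operations follow by storing the array position of each state.

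To update an array, append an entry or overwrite an entry with the last one. Segments are implicit in the length, so nothing else moves. For each exponent vector, the update changes the liveness of at most one state of the parent, and we continue upward. ∎

### B. Building the Index

A *block* is a uniform set $P$ of matches of one pattern that supports the operations of Lemma 3, together with a number $q_a>0$ for each atom.

**Theorem 2.** *Within the space and time bounds of Theorem 1, we can maintain a collection $\mathcal P$ of $\tilde O(1)$ blocks. For some $B=\tilde O(1)$, the following hold with probability at least $1-1/n$.*

- **(I1)** *Within a block, distinct variables range over disjoint sets, each variable's attribute varies by at most a factor 2, and $p(x(a))\ge q_a$ for all members $x$ and atoms $a$.*
- **(I2)** *Every match $x$ lies in some block with $p(x(a))\le Bq_a$ for all $a$.*

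We call the index *valid* when (I1) and (I2) hold.

*Proof.* For each pattern, run $\Theta((D+1)^s\log n)$ independent trials. A trial draws a shift $\xi$ and a coloring. Independently, each entity receives color $v$ with probability $1/(s(D+1))$ for each variable $v$, and is otherwise uncolored.

An entity of color $v$ is *admissible* if it passes the selections on $v$ and owns no known edge $(h,r,t)$ for which $r(\mathrm{color}(h),\mathrm{color}(t))$ is an atom. Any assignment of admissible entities of the right colors is a match.

Given $F$, the *signature* of an entity for variable $u$ lists its attribute, its weights for the relations of $Q$, and $1+\mathrm{def}_a$ for each atom $a=r(u,v)$. Each entry is rounded down to a power of two. By Lemma 1 there are $\tilde O(1)$ signatures.

For every trial, forest, shape and choice of one signature per variable, apply Lemma 3. The domain of $v$ consists of the admissible entities of color $v$ with the chosen signature. The resulting uniform sets are the blocks. An update affects the domain memberships of only one entity, which gives the time bounds.

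In a block, let $\bar\beta$, $\bar\beta'$ and $\gamma_a$ be the rounded head weight, tail weight and value of $1+\mathrm{def}_a$ for atom $a=r(u,v)$. Put $\sigma_a=2^{\ell_a}+\gamma_a$. Lemmas 1 and 2 give $\mathrm{dist}_a\le C\sqrt\alpha\,\sigma_a$ for a constant $C$. So (I1) holds with

$$q_a=\min\{1,\ \bar\beta\,\bar\beta' f_r(C\sqrt\alpha\,\sigma_a)\}.$$

For (I2), fix a match $x$ and its minimum spanning forest. Suppose its entities receive the right colors, and the at most $sD$ outside endpoints of the edges they own are uncolored. Then all its entities are admissible. This has probability at least

$$(s(D+1))^{-s}\big(1-\tfrac1{D+1}\big)^{sD}\ge(es(D+1))^{-s}.$$

Independently, the shift satisfies Lemma 2 with probability at least $1/2$. A union bound over the $O(n^s)$ matches shows that, with probability at least $1-1/(2n)$, every match has a trial in which both events occur.

In that trial, take the signatures of $x$ and the shape with $\ell_a=\lambda_a$. Lemmas 1 and 2 give $\sigma_a=O(\sqrt\alpha\,\mathrm{dist}_a)$. Since $f_r$ is doubling, $p(x(a))\le\alpha^{O(1)}q_a$. ∎

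## V. Algorithms to Answer Queries

Assume that the index is valid. By (I1), different atoms of a block use disjoint sets of edges, so an edge identifies its atom.

### A. Coarse Estimates and Top-k Queries

Let $P(c)$ be the set of members of $P$ with free values $c$. We say that $P$ *serves* $c$ if $P(c)$ is nonempty. For a set $A$ of atoms, let $N(A)$ be the number of distinct sets $x(A)$ with $x\in P(c)$. Define

$$q(A)=\prod_{a\in A}q_a,\qquad m(A)=N(A)\,q(A),\qquad\theta_P=\min_A m(A).$$

Note that $m(\emptyset)=1$. By uniformity, these numbers are the same for all tuples that $P$ serves. They can be computed in $\tilde O(1)$ time.

**Lemma 4.** *With $P$ ranging over the blocks that serve $c$,*

$$2^{-w}\max_P\theta_P\le\pi(c)\le B^w\sum_P\theta_P .$$

*Proof.* Suppose a match $x$ is present. Take its block $P$ from (I2) and a set $A$ attaining $\theta_P$. Then $x(A)$ is present and has probability at most $B^wq(A)$. The block has at most $N(A)$ such sets, and a union bound gives the upper bound.

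For the lower bound, fix $P$. Delete edges at random so that each edge of atom $a$ is present with probability exactly $q_a$. Let $Z$ count the members of $P(c)$ that remain present. Draw $x,x'$ independently and uniformly from $P(c)$, and let $A(x,x')$ be the set of atoms on which they agree. By uniformity, $\Pr[x(A)=x'(A)]=1/N(A)$. Therefore

$$\frac{\mathbb E Z^2}{(\mathbb EZ)^2}=\mathbb E\frac1{q(A(x,x'))}\le\sum_A\frac1{m(A)}\le\frac{2^w}{\theta_P}.$$

Finally, $\pi(c)\ge\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

*Proof of Theorem 1(3), given part 1.* Let $\Gamma=(2B)^w|\mathcal P|$. Scan the blocks in decreasing order of $\theta_P$, listing their outputs for input $c_0$ and skipping repeats. An output appears at most $|\mathcal P|$ times, so finding $k$ distinct outputs takes $\tilde O(k)$ time. If the scan ends first, we have listed every output of positive probability.

Let $\theta^*$ be the value of the block in which the $k$th output appears. By Lemma 4, the listed outputs have probability at least $2^{-w}\theta^*$. The omitted outputs, and also the $k$th most probable output, have probability at most $B^w|\mathcal P|\theta^*$. This proves the first claim.

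For the second claim, continue through all blocks with $\theta_P\ge\theta^*/\Gamma$. Outputs still unseen have probability below $2^{-w}\theta^*$. Outputs seen have probability at least $2^{-w}\theta^*/\Gamma$, so there are at most $n_k$ of them. Estimate each within $1\pm\varepsilon/3$ and keep the best $k$. ∎

### B. Replacing Matches by Cores

Fix $c$ and write $\pi=\pi(c)$. If no block serves $c$, then $\pi=0$.

Multiply every edge probability and every $q_a$ by $1-\varepsilon/w$. Properties (I1) and (I2) persist. A present match survives the corresponding random deletion with probability at least $1-\varepsilon$, so $\pi$ changes by at most that factor. From now on all edge probabilities are at most $1-\varepsilon/w$.

The expected number of present matches can be far larger than $\pi$, because many matches may depend on one unlikely edge. We therefore replace matches by parts that almost surely extend to a match.

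Let $\eta\in(0,1/2)$ be a parameter, and put $\Lambda=2^{w+1}\ln(1/\eta)$. The *core* of a block serving $c$ is a set $H$ of atoms that minimizes $m(H)\Lambda^{-|H|}$. Thus

$$m(H)\le\Lambda^wm(A)\ \text{ for all }A,\qquad m(A)\ge\Lambda\,m(H)\ \text{ for }A\supsetneq H.\tag{1}$$

A *candidate* is a pair $(P,S)$ with $S=x(H)$ for some $x\in P(c)$. Its *weight* is $\nu(P,S)=B^wq(H)$. It is a *term* if each of its edges has probability at most $Bq_a$, where $a$ is the edge's atom. Every term has $p(S)\le\nu(P,S)$.

For an edge set $I$, let $\nu(I)$ be the total weight of the candidates containing $I$. By Lemma 3, in $\tilde O(1)$ time we can compute $\nu(I)$ and draw a candidate containing $I$ with probability proportional to its weight. Put $M=\nu(\emptyset)$ and $R=(B\Lambda)^w|\mathcal P|$. Let $\pi'$ be the probability that some term is present.

**Lemma 5.** *We have $\nu(I)\le R\,p(I)$ for all $I$. Moreover, $M\le2^wR\,\pi$ and $\pi\le\pi'\le\pi+\eta M$.*

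*Proof.* A block contributes to $\nu(I)$ only if $I=x(A)$ for some $A\subseteq H$. By (1) and (I1), its contribution is then

$$B^wq(H)\frac{N(H)}{N(A)}=B^wq(A)\frac{m(H)}{m(A)}\le(B\Lambda)^wp(I).$$

Next, (1) and Lemma 4 give $M=B^w\sum_Pm(H)\le(B\Lambda)^w\sum_P\theta_P\le2^wR\pi$. By (I2), every present match contains a present term, so $\pi\le\pi'$.

For the last bound we use Janson's inequality [16, Theorem 2.14]. Suppose $Z$ counts the present sets in a finite list. Let $\mu=\mathbb EZ$, and let $\bar\Delta$ be the sum of $\Pr[\text{both present}]$ over ordered intersecting pairs, equal indices included. Then $\Pr[Z=0]\le\exp(-\mu^2/2\bar\Delta)$.

Fix a term $(P,S)$. If $H$ contains all atoms, the presence of $S$ already implies $Q(c)$. Otherwise, list the sets of non-core edges of the members $x\in P(c)$ with $x(H)=S$, and thin the edges as in Lemma 4. Two uniformly chosen such members agree on $A\supseteq H$ with probability $N(H)/N(A)$. Hence

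$$\frac{\bar\Delta}{\mu^2}\le\sum_{A\supsetneq H}\frac{m(H)}{m(A)}\le\frac{2^w}\Lambda .$$

So no listed set is present with probability at most $\eta$, independently of whether $S$ is present. Summing over terms gives $\pi'-\pi\le\eta\sum p(S)\le\eta M$. ∎

### C. Sampling the Present Terms

To estimate $\pi'$, we will condition on the edges $T$ of one term and count the terms present in $\omega\cup T$. We cannot afford to draw $\omega$. Instead we first reveal the small edge sets that many terms share. The remaining overlaps are so rare that a short recursion accounts for them.

Let $\kappa=\lceil C\log(nR/\eta)\rceil$ for a large constant $C$, and let $K=6(4w\kappa)^{2w}$. A nonempty set $S$ of at most $w$ edges is *tracked* if

$$p(S)\le K^{w-|S|}\,\nu(S).$$

The edge set of every nonempty term is tracked. Order the tracked sets by size, breaking ties lexicographically. Let $U^*$ be the union of $T$ and all tracked subsets of $\omega\cup T$. A term is present in $\omega\cup T$ exactly when its edges lie in $U^*$.

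Define $\mathrm{ext}(I)=\sum p(S\setminus I)$, summed over tracked $S\supsetneq I$. A candidate has at most $2^w$ subsets, so

$$\sum_{S\supseteq I}\nu(S)\le2^w\nu(I),\qquad \mathrm{ext}(I)\le2^wK^{w-|I|-1}\frac{\nu(I)}{p(I)}\le R':=2^wK^wR.\tag{2}$$

A *constraint* is a pair $(S,I)$ with $S$ tracked and $I\subsetneq S$. It is *quiet* if $S\setminus I\not\subseteq\omega$. A set $\mathcal N$ of constraints is quiet if all its members are.

An edge set $G$ is *blocked* by $\mathcal N$ if $S\setminus I\subseteq G$ for some $(S,I)\in\mathcal N$. In that case put $\tau(G,\mathcal N)=0$. Otherwise define

$$\mathcal N|G=\{(S,\,I\cup(S\cap G)):(S,I)\in\mathcal N,\ G\cap(S\setminus I)\neq\emptyset\}$$

and $\tau(G,\mathcal N)=\Pr[\mathcal N|G\text{ quiet}\mid\mathcal N\text{ quiet}]$. The set $\mathcal N$ is quiet in $\omega\cup G$ exactly when both $\mathcal N$ and $\mathcal N|G$ are quiet in $\omega$. Therefore

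$$\Pr[G\subseteq\omega\mid\mathcal N\text{ quiet}]=p(G)\,\tau(G,\mathcal N).\tag{3}$$

List $\mathcal N|G$ as $(S_1,I_1),(S_2,I_2),\dots$, ordered by tracked set and then lexicographically. Put $G_i=S_i\setminus I_i$, and let $\mathcal N_i$ be $\mathcal N$ together with the first $i-1$ entries. For unblocked $G$, the chain rule and (3) give

$$\tau(G,\mathcal N)=\prod_i\big(1-p(G_i)\,\tau(G_i,\mathcal N_i)\big).\tag{4}$$

Finally, put $u_{\max}=w+ew2^w(1+R')(w\kappa)^w$, and let

$$\mathcal N(U,S)=\{(S',S'\cap U):S'\text{ is tracked and precedes }S,\ S'\not\subseteq U\}.$$

**Algorithm 1: Expose$(T)$**

1. Set $U\leftarrow T$.
2. For each tracked $S$ in order, if $S\not\subseteq U$:
   - Mark $S$ with probability $p(S\setminus U)$.
   - If $S$ is marked and Test$(S\setminus U,\mathcal N(U,S))$ returns true, set $U\leftarrow U\cup S$.
   - If $|U|>u_{\max}$, leave the loop.
3. Return $U$.

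**Algorithm 2: Test$(G,\mathcal N)$**

1. If $G$ is blocked by $\mathcal N$, return false.
2. Mark each entry $i$ of $\mathcal N|G$ independently with probability $p(G_i)$.
3. Return true if and only if Test$(G_i,\mathcal N_i)$ returns false for every marked $i$.

A test started by Expose is abandoned, and returns false, if it needs more than $\kappa$ calls in total. The analysis uses the following standard moment bound.

**Lemma 6.** *Let $Z=\sum_Jc_J\mathbf 1[J\subseteq\omega]$, where $c_J\ge0$ and $|J|\le w$. Suppose $\sum_{J\supseteq J'}c_J\,p(J\setminus J')\le\mu$ for every $J'$. Then $\Pr[Z>e\mu(w\kappa)^w]\le e^{-\kappa}$.*

*Proof.* Expand $\mathbb EZ^\kappa$ as a sum over $J_1,\dots,J_\kappa$. Sum over the last set, grouping by its intersection with the union of the earlier sets. There are at most $(w\kappa)^w$ groups, and each contributes a factor at most $\mu$. By induction, $\mathbb EZ^\kappa\le(\mu(w\kappa)^w)^\kappa$. Apply Markov's inequality. ∎

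**Theorem 3.** *The output of Expose$(T)$ is within total variation distance $\eta$ of $U^*$. For $\eta\geq\varepsilon/\tilde O(1)$, it can be generated in expected time $\tilde O(d)$.*

*Proof.* **Step 1: good worlds.** For a nonempty set $I_0$ of at most $w$ edges, call $J$ *free for $I_0$* if $J\cap I_0=\emptyset$ and no set $I_0\cup J'$ with $J'\subseteq J$ is tracked. Call $\omega$ *good* if $|U^*|\le u_{\max}$ and, for every such $I_0$,

$$\sum_{J\subseteq\omega,\ J\text{ free for }I_0}\mathrm{ext}(I_0\cup J)\le e\,4^w(w\kappa)^w/K.\tag{5}$$

For the size bound, apply Lemma 6 to the number of tracked $S$ with $S\setminus T\subseteq\omega$. The sum in its hypothesis is at most $\sum_{I\subseteq T}(1+\mathrm{ext}(I\cup J'))\le2^w(1+R')$.

For (5), apply Lemma 6 to the left side. The sum in its hypothesis vanishes unless $I=I_0\cup J'$ is untracked and $|I|<w$. In that case (2) bounds the sum by

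$$\sum_{I'\supseteq I}2^wK^{w-|I'|-1}\frac{\nu(I')}{p(I)}\le4^wK^{w-|I|-1}\frac{\nu(I)}{p(I)}<\frac{4^w}K .$$

There are $n^{O(1)}$ sets $I_0$, so $\omega$ is good except with probability $n^{O(1)}e^{-\kappa}$. Call a value of $U$ *good* if $U\subseteq U^*$ for some good world.

**Step 2: a closure property.** Call $\mathcal N$ *closed* if, whenever $(S,I)\in\mathcal N$ and $S'\subseteq S$ is tracked with $S'\not\subseteq I$, we have $(S',S'\cap I)\in\mathcal N$. The set $\mathcal N(U,S)$ is closed, because subsets come earlier in the order.

If $\mathcal N$ is closed, so is each $\mathcal N_i$. To see this, let an added entry $(S,I')$ arise from $(S,I)\in\mathcal N$, and let $S'\subsetneq S$ be tracked with $S'\not\subseteq I'$. Then $(S',S'\cap I)\in\mathcal N$. If $G$ misses $S'\setminus I$, this pair equals $(S',S'\cap I')$. Otherwise $(S',S'\cap I')$ is an earlier entry of $\mathcal N|G$.

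**Step 3: the recursion is subcritical.** Suppose $U$ is good, as witnessed by $\omega$. Consider a call Test$(G,\mathcal N)$ in which $G$ is not blocked. Let $W$ be the union of $T$ and the first arguments of this call and its ancestors. Then $|W|\le w(\kappa+1)$. By induction on the depth, every pair $(S,I)$ in $\mathcal N$ or $\mathcal N|G$ has $I\subseteq U\cup W$.

Let $(S,I')\in\mathcal N|G$ arise from $(S,I)\in\mathcal N$. Split $I'$ into $I_0=I'\cap W$ and $J=I'\setminus W\subseteq\omega$. The set $I_0$ contains an edge of $G$ outside $I$.

Suppose $S'=I_0\cup J'$ were tracked for some $J'\subseteq J$. Closure would put $(S',S'\cap I)$ in $\mathcal N$. Since $S'\setminus I\subseteq I'\setminus I\subseteq G$, the set $G$ would be blocked. Hence $J$ is free for $I_0$.

There are at most $(3w\kappa)^w$ choices of $I_0\subseteq W$, so (5) gives

$$\sum_ip(G_i)\le(3w\kappa)^w\cdot e\,4^w(w\kappa)^w/K\le\tfrac12 .$$

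Given the past, the number of marks in a call therefore satisfies $\mathbb E\,2^{\text{marks}}\le\sqrt e$. Abandonment requires at least $\kappa$ marks in the first $\kappa$ calls. It has probability at most $(\sqrt e/2)^\kappa<0.83^\kappa$.

Now consider an ideal test that is never abandoned and answers each call at depth $\kappa$ with an exact coin of bias $\tau$. By (4) and induction, it returns true with probability exactly $\tau(G,\mathcal N)$. The real test agrees with it unless abandoned. So the real test's probability of returning true is within $0.83^\kappa$ of $\tau(G,\mathcal N)$.

**Step 4: accuracy.** The *true process* reveals, in order, whether each tracked set lies in $\omega\cup T$. It keeps the union $U$ of $T$ and the sets found, and ends at $U^*$.

Its history before $S$ says precisely that $U\setminus T\subseteq\omega$ and that $\mathcal N(U,S)$ is quiet. The second event involves only edges outside $U$. By (3), the true process adds $S$ with probability $p(S\setminus U)\,\tau(S\setminus U,\mathcal N(U,S))$.

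Couple this process with Expose. While they agree and $U$ is good, they separate at $S$ with probability at most $0.83^\kappa p(S\setminus U)$. For each good $U$,

$$\sum_{S\not\subseteq U}p(S\setminus U)\le\sum_{I\subseteq U}\mathrm{ext}(I)\le(u_{\max}+1)^wR',$$

and a run visits at most $u_{\max}+1$ good values of $U$. The true process leaves the good values only if $\omega$ is not good. The total variation distance is thus at most

$$n^{O(1)}e^{-\kappa}+0.83^\kappa(u_{\max}+1)^{w+1}R'.$$

Since $u_{\max}$ and $R'$ are polynomial in $\kappa$ and $R$, this is at most $\eta$ when $C$ is large.

**Step 5: time.** Constraint sets are never stored. For a given $S$, we find all $I$ with $(S,I)\in\mathcal N$ by following the at most $\kappa$ ancestors of the call. A blocking constraint has $S\subseteq U\cup W$, so blocking is tested by enumerating $\tilde O(1)$ sets.

Both algorithms mark pairs $(S,I)$ with $I\subseteq U\cup W$ and $|I|<w$, each with probability $p(S\setminus I)$. In Expose, $I=S\cap U$. Put $\gamma=2\ln(w/\varepsilon)$.

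For each of the $\tilde O(1)$ possible sets $I$, draw a Poisson number of candidates containing $I$, with mean $\gamma2^wK^w\nu(I)/p(I)\le\gamma R'$. Each drawn candidate proposes at most one subset of its edges, choosing each subset with probability $2^{-w}$.

A set $S\supsetneq I$ is then proposed a Poisson number of times with mean $\gamma K^w\nu(S)/p(I)$, independently of other sets. For tracked $S$ this mean is at least $\gamma\,p(S\setminus I)$. Since $1-e^{-\gamma z}\ge z$ for $0\le z\le1-\varepsilon/w$, the set is proposed with a known probability that is at least $p(S\setminus I)$. Rejection lowers this to exactly $p(S\setminus I)$. We discard pairs outside the list being marked.

Expose draws the marks of all remaining sets at once and redraws them whenever $U$ grows. This happens $\tilde O(1)$ times. Each drawing yields $\tilde O(1)$ marks in expectation, and each mark costs at most $\kappa$ calls. Evaluating an edge probability takes $O(d)$ time. ∎

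### D. Probabilities and Aggregates

*Proof of Theorem 1(1).* We use the Karp–Luby estimator [4]. Draw a candidate $(P,T)$ with probability $\nu(P,T)/M$. If it is not a term, set $X=0$. Otherwise, count the terms whose edges lie in Expose$(T)$, by enumerating its subsets of size at most $w$. If the count is $Z\ge1$, set

$$X=\frac{M\,p(T)}{\nu(P,T)\,Z}\in[0,M].$$

With an exact sampler we would have

$$\mathbb EX=\sum_{\text{terms}}p(T)\,\mathbb E[1/Z\mid T\subseteq\omega]=\pi'.$$

Theorem 3 and Lemma 5 therefore give $|\mathbb EX-\pi|\le2\eta M\le2^{w+1}R\eta\,\pi$.

Since $R=\tilde O(1)\cdot\log^w(1/\eta)$, some $\eta=\varepsilon/\tilde O(1)$ makes this error at most $\varepsilon\pi$. Also $0\le X\le2^wR\pi$. By the Chernoff bound, the mean of $O(R\varepsilon^{-2}\log(1/\delta))$ copies is $(1\pm O(\varepsilon))\pi$ with probability at least $1-\delta$. Rescale $\varepsilon$. ∎

*Proof of Theorem 1(2).* Let $\mathrm{val}_P$ be the rounded attribute of the first output variable in block $P$. Define

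$$g(o)=\sum_{P\text{ serving }(c_0,o)}\mathrm{val}_P\,\theta_P,\qquad\Phi=\sum_og(o).$$

By Lemma 4, $g(o)$ is within a factor $\tilde O(1)$ of $\mathrm{val}(o)\,\pi(c_0,o)$. By Lemma 3, in $\tilde O(1)$ time we can compute $\Phi$ and draw $o$ with probability $g(o)/\Phi$.

Draw one such $o$ and one copy of $X$ for $(c_0,o)$, and return $\Phi\,\mathrm{val}(o)X/g(o)$. This value has mean $(1\pm O(\varepsilon))\,\mathrm{SUM}$ and is at most $\tilde O(\mathrm{SUM})$. Averaging $\tilde O(\varepsilon^{-2})$ copies proves the claim. COUNT is the case $\mathrm{val}=1$, and AVG is the ratio. ∎

## VI. Limits of the Model

Theorem 1 gives fixed-parameter running time whenever $D=O(1)$ and $\Delta\le n^{O(|Q|)}$, because $(\log n)^b\le b^{O(b)}n$. We now show that each of our three assumptions is needed for this.

**Theorem 4.** *Extend Definition 1 in any one of the following ways.*

1. *Allow the link functions $z\mapsto f(\lambda z)$, $\lambda>0$, for a fixed non-increasing $f:(0,\infty)\to(0,1]$ with $\inf_zf(2z)/f(z)=0$.*
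2. *Allow non-invertible linear maps $\varphi_r$, even with $d=2$.*
3. *Include known edges with probability 1, even if $d=1$ and they form a matching.*

*Then $k$-Clique on $N$ vertices reduces to approximating, within a factor 2, the probability of a Boolean query of size $O(k^2)$. The instance has $n,d=O(N^2)$, $D\le1$ and $\Delta=N^{O(k^2)}$. In case 1, the reduction takes $\lambda$ and $f(\lambda\sqrt{2N-2})$ as advice depending only on $N$ and $k$.*

*Proof.* All entity weights are 1.

*Case 1.* Map each vertex to its edge-incidence vector, padded with private coordinates so that it has exactly $N$ ones. Distinct vertices are at squared distance $2N-2$ if adjacent and $2N$ otherwise.

Let $\gamma=\sqrt{N/(N-1)}$. Some $z_0$ satisfies $f(\gamma z_0)\le f(z_0)/(5N^k)$, since otherwise iteration would show that $f$ is doubling. Set $\lambda=z_0/\sqrt{2N-2}$, and let $\varphi_r$ be the identity.

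Ask for distinct $x_1,\dots,x_k$ with $r(x_i,x_j)$ for all $i<j$. With $w=\binom k2$, the probability is at least $f(z_0)^w$ if there is a $k$-clique. Otherwise a union bound makes it at most $f(z_0)^w/5$.

In the other two cases, use $f(z)=1/z$ and $Z=N^{Ck^2}$ for a large constant $C$. Selections distinguish the kinds of entities.

*Case 2.* Place vertex $i$ at $(iZ,0)$ and each ordered adjacent pair $(i,j)$ at $(iZ,jZ)$. Let $\varphi_{r_1}(z,z')=(z,0)$ and $\varphi_{r_2}(z,z')=(z',0)$. Ask for distinct vertices $x_1,\dots,x_k$ and pairs $y_{ij}$ with $r_1(y_{ij},x_i)\wedge r_2(y_{ij},x_j)$ for all $i<j$.

*Case 3.* Place vertex $i$ at $iZ$. For each ordered adjacent pair $(i,j)$, add two entities at $iZ$ and $jZ$, joined by a known edge of relation $r'$. Let $r$ translate by 0 and $r'$ by $2NZ$. Ask for distinct vertices $x_1,\dots,x_k$ with $r(x_i,y_{ij})\wedge r'(y_{ij},y'_{ij})\wedge r(y'_{ij},x_j)$ for all $i<j$.

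In both cases every edge has probability 1 or at most $1/Z$. A match using only edges of probability 1 exists exactly when there is a $k$-clique. The query probability is therefore either 1 or at most $n^{O(k^2)}/Z<1/5$. ∎

Case 1 includes exponential, Gaussian and logistic link functions.

## VII. Related Work

**Querying embeddings.** The virtual knowledge graph, inverse-distance probabilities, and the idea of indexing a random projection come from [1]. Symbolic search methods [7], [8] answer complex queries for arbitrary score functions under fuzzy semantics. They take quadratic time on tree-shaped queries, and [8] takes time exponential in the query on cyclic ones. The method of [9] prunes domains and uses local search, without a worst-case optimality guarantee. TractOR [5] and LoRaLog [6] give exact probabilities in linear time for factorized distributions, at a cost in [6] that is exponential in the rank. These works use different models or semantics from ours.

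**Kernel sums and geometric patterns.** Backurs et al. [10] evaluate sums of polynomially decaying kernels in polylogarithmic time. Charikar, Kapralov and Waingarten [11] obtain a $1/\varepsilon$ dependence for positive definite kernels, which is better than ours in that one-edge case. Bakshi et al. [12] estimate triangle weights in kernel graphs with a number of kernel queries that depends on the weights. Chan [13] and Agarwal et al. [14] find patterns in intersection and proximity graphs of constant dimension or doubling dimension. They do not consider relation maps or random edges.

**Techniques.** Randomly shifted quadtrees are standard [17]. Splitting a sum over configurations by scales and spanning trees recalls Hepp's sectors for Feynman integrals [18]. Our trials use color-coding [19] and random separation [20]. Lemma 3 combines degree uniformization [21] with the maintenance of hierarchical joins [22].

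Lemma 4 adapts the subgraph-containment estimates of [16]. Passing to cores is the sunflower idea of [23], [24], and Lemma 6 is an elementary bound of the Kim–Vu type [25]. The Test procedure follows the approach of recursive marginal samplers and estimators [26], [27]. The new steps are the straightening of relation maps, the cover by uniform blocks, and the ordering of tracked sets that makes the recursion subcritical.

## VIII. Conclusions and Future Work

Suppose relations are bi-Lipschitz bijections, link functions are doubling, and the known edges have polylogarithmic degeneracy. Then every fixed union of conjunctive queries over independent predicted edges has a near-linear dynamic index. The index approximates answer probabilities and expected aggregates in time linear in the dimension and polylogarithmic in $n$ and $\Delta$, whatever the treewidth of the query.

We build one index per query, with only the entities supplied at query time. Sharing an index among many queries, reducing the logarithmic exponents enough for practical use, and supporting negation, MAX and MIN remain open.
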